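\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Pe}{\mathsf{P}_{\mathrm{e}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Moderate Deviations Theorem for Variable-Length Codes with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete memoryless channel with capacity $C>0$ for which the largest relative entropy $B$ between two output distributions is finite. Truong and Tan showed that the best variable-length feedback codes of expected length $N$ and rate $C-\rho_N$ have error probability $\exp(-(B/C+o(1))N\rho_N)$ when $\rho_N\to0$ and $\rho_N\sqrt{N}\to\infty$. We give a short, self-contained proof, valid whenever $\rho_N\to0$ and $N\rho_N/\ln N\to\infty$. The direct part and the converse rest on the same lemma, which comes from applying Jensen's inequality to the posterior odds against the transmitted message. The proof needs no stopping-time lemma for processes with two drifts, no retransmissions, and no reduction to binary hypothesis testing.
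\end{abstract}

\section{Introduction}
The capacity of a discrete memoryless channel (DMC) is the same with and without feedback~\cite{Shannon}. Its reliability is not, especially when the receiver may choose when to stop. This paper concerns such variable-length codes in the \emph{moderate deviations regime}, where the expected length $N$ grows and the gap $\rho_N$ between rate and capacity shrinks slowly. Truong and Tan~\cite{TT} found the optimal decay of the error probability in this regime. Our purpose is to prove their theorem with as little machinery as possible.

\subsection{Related Works}
Let $C>0$ be the capacity, and suppose that the largest relative entropy $B$ between two output distributions is finite. Burnashev~\cite{Burnashev} proved that the optimal error exponent at a fixed rate $R\in(0,C)$ is
\begin{equation}\label{eq:burn}
B\Big(1-\frac{R}{C}\Big).
\end{equation}
Yamamoto and Itoh~\cite{YI} attained~\eqref{eq:burn} by alternating between communication and confirmation. Berlin \emph{et al.}~\cite{Berlin} simplified the converse by exhibiting these two phases in an arbitrary code. Naghshvar, Javidi and Wigger~\cite{NJW} introduced the extrinsic Jensen--Shannon (EJS) divergence and showed that the deterministic encoder which greedily maximizes it attains~\eqref{eq:burn}. Their analysis relies on a stopping-time lemma for submartingales with two different drifts~\cite[Lemma~8]{NJW}, of a type due to Burnashev and Zigangirov~\cite{BZ}. Yang \emph{et al.}~\cite{Yang} refined this method for binary channels.

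For fixed-length codes over channels with positive dispersion, the error probability in the moderate deviations regime is $\exp(-\Theta(N\rho_N^2))$; see Altu\u{g} and Wagner~\cite{AW} and Polyanskiy and Verd\'u~\cite{PV}. Truong and Tan~\cite{TT} obtained $\exp(-(B/C+o(1))N\rho_N)$ for variable-length codes by adapting Burnashev's arguments. Their direct part uses three stopping-time lemmas and treats two classes of channels separately. Their converse joins the posterior entropy and its logarithm into one submartingale.

Polyanskiy, Poor and Verd\'u~\cite{PPV} studied non-vanishing error probabilities for codes with common randomness. Yavas and Tan~\cite{YT} improved their achievability bound with a Yamamoto--Itoh scheme whose phases have random lengths. Yavas~\cite{Yavas} recently proved a matching second-order converse using R\'enyi entropy and the EJS divergence. His expansion recovers the constant $B/C$ whenever $\rho_N\to0$ and $N\rho_N/\ln N\to\infty$.

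\subsection{Main Contributions}
The contribution of this paper is the proof, not the statement. For the deterministic codes of~\cite{TT}, the shortest earlier route that we know combines the bound of~\cite[Remark~4]{NJW} with that of~\cite[Theorem~1]{Berlin}, taking $\delta=1/N$ in the latter. We replace the main technical step of each of these two works by one and the same lemma.

Let $Z_n$ be the posterior odds against the transmitted message after $n$ channel uses. To convey one of $M$ messages with a very small error probability $\eps$, a code must lower $\ln Z_n$ by about $\ln M+\ln(1/\eps)$. Call a channel use a \emph{communication step} if every message has posterior below $1-1/N$ before it, and a \emph{confirmation step} otherwise. Lemma~\ref{lem:key} says that, for \emph{every} encoder, the communication steps account for at most $\ln M+O(\ln N)$ of the expected decrease. The reason is that $Z_n$ is a martingale, and $-\ln z$ can be modified near $0$ so that it is bounded above and still convex. We use this fact twice.
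\begin{enumerate}
\item In the direct part, each communication step lowers $\ln Z_n$ by at least $C$ on average, so the lemma bounds the expected number of these steps from above. This replaces the two-drift lemma of~\cite{NJW} and the verification of its hypotheses.
\item In the converse, no step lowers $\ln Z_n$ by more than $B$ on average, so the lemma bounds the expected number of confirmation steps from below. This replaces the intermediate stopping time, the partition of the message set, and the lower bound for sequential binary tests in~\cite{Berlin}.
\end{enumerate}
Remarks~\ref{rem:ach} and~\ref{rem:conv} identify the ingredients taken from earlier work. All of them are proved here.

\subsection{Notational Conventions}
Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $Y^n=(Y_1,\ldots,Y_n)$. Sums over $n<\tau$ start at $n=0$. The alphabets $\calX$ and $\calY$ are finite, and $P_x=P_{Y|X}(\cdot|x)$. Constants in $O(\cdot)$ depend only on the channel.

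We use three textbook facts~\cite{CT}. First, $D(P\|Q)$ is convex in $Q$. Second, if $\bar V=\sum_m\pi(m)V_m$ is a mixture of distributions, then for every distribution $Q$,
\begin{equation}\label{eq:center}
\sum_m\pi(m)D(V_m\|\bar V)\le\sum_m\pi(m)D(V_m\|Q).
\end{equation}
The third is Fano's inequality: if $W$ takes $M$ values and $\hat W$ is a function of $U$, then $H(W|U)\le\ln2+\bbP(\hat W\ne W)\ln M$.

\subsection{Organization of the Paper}
Section~\ref{sec:def} defines the codes and states the theorem. Sections~\ref{sec:ach} and~\ref{sec:conv} prove its two halves. The appendices contain the proofs of the three lemmas.

\section{Problem Definition and Main Result}\label{sec:def}
\begin{definition}
An \emph{$(M,N)$-variable-length feedback (VLF) code} conveys a message $W$, uniform on $\calW=\{1,\ldots,M\}$, by means of
\begin{itemize}
\item encoders $f_n:\calW\times\calY^{n-1}\to\calX$, $n\ge1$, which produce the inputs $X_n=f_n(W,Y^{n-1})$;
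\item a stopping time $\tau$ of $\{\sigma(Y^n)\}_{n\ge0}$ with $\bbE(\tau)\le N$;
\item an estimate $\hat W\in\calW$ that is a function of $Y^\tau$.
\end{itemize}
Its error probability is $\Pe=\bbP(\hat W\ne W)$.
\end{definition}

\begin{definition}
Fix positive numbers $\{\rho_N\}$ indexed by real $N>0$. A number $E\ge0$ is an \emph{achievable moderate deviations constant} if there are $(M_N,N)$-VLF codes with $\ln M_N\ge N(C-\rho_N)$ whose error probabilities $\Pe(N)$ tend to zero and satisfy
\begin{equation}
\liminf_{N\to\infty}\frac{-\ln\Pe(N)}{N\rho_N}\ge E.
\end{equation}
The supremum of such $E$ is denoted by $E^*$.
\end{definition}

\begin{definition}
After discarding outputs that no input can produce, set
\begin{equation}
C=\max_{P_X}I(X;Y),\qquad B=\max_{x,x'}D(P_x\|P_{x'}),\qquad T=\max_{x,x',y}\frac{P_x(y)}{P_{x'}(y)}.
\end{equation}
\end{definition}
If $B<\infty$, then every $P_x(y)$ is positive, so $1\le T<\infty$. Taking $Q=P_{x'}$ in~\eqref{eq:center} shows that $C\le B$.

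\begin{theorem}\label{thm:main}
Let the DMC satisfy $C>0$ and $B<\infty$. If $\rho_N\to0$ and $N\rho_N/\ln N\to\infty$, then
\begin{equation}
E^*=\frac{B}{C}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem~1]{TT}, in which $C>0$ is implicit.
\begin{itemize}
\item The condition $\rho_N\sqrt N\to\infty$ of~\cite{TT} implies $N\rho_N/\ln N\to\infty$. So does the relaxation mentioned there, $\rho_NN^t\to\infty$ for some $t\in(0,1)$.
\item We do not need the assumption that some capacity-achieving input distribution has full support.
\item Propositions~\ref{prop:ach} and~\ref{prop:conv} below are non-asymptotic. With $M=\lceil e^{NR}\rceil$ and $0<R<C$, they also prove~\eqref{eq:burn}.
\end{itemize}
\end{remark}

From now on we assume $C>0$, $B<\infty$, $M\ge2$ and $N\ge2$.

\section{Achievability Proof}\label{sec:ach}
We first introduce the quantities used in both halves of the proof, and then state two lemmas. For a distribution $\pi$ on $\calW$ with positive entries and a map $f:\calW\to\calX$, the EJS divergence~\cite{NJW} is
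\begin{equation}\label{eq:ejs}
J(\pi,f)=\sum_m\pi(m)D(P_{f(m)}\|Q_m),\qquad\text{where}\quad Q_m=\sum_{k\ne m}\frac{\pi(k)}{1-\pi(m)}P_{f(k)}.
\end{equation}
By convexity, $0\le J(\pi,f)\le B$.

Now fix arbitrary encoders and let them run forever. The posteriors $\pi_n(m)=\bbP(W=m|Y^n)$ lie in $(0,1)$, because all transition probabilities are positive. Put
\begin{equation}
Z_n=\frac{1-\pi_n(W)}{\pi_n(W)},\qquad J_n=J\big(\pi_n,f_{n+1}(\cdot,Y^n)\big),\qquad \calA_n=\Big\{\max_m\pi_n(m)<1-\frac1N\Big\}.
\end{equation}
Thus $\calA_n\in\sigma(Y^n)$ is the event that channel use $n+1$ is a communication step. For a stopping time $\tau$ of $\{\sigma(Y^n)\}$ with finite mean, define
\begin{align}
N_1&=\bbE\sum_{n<\tau}\bone\{\calA_n\},& N_2&=\bbE\sum_{n<\tau}\bone\{\calA_n^{\mathrm c}\},\label{eq:N}\\
S_1&=\bbE\sum_{n<\tau}J_n\bone\{\calA_n\},& S_2&=\bbE\sum_{n<\tau}J_n\bone\{\calA_n^{\mathrm c}\}.\label{eq:S}
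\end{align}
Then $N_1+N_2=\bbE(\tau)$. The two kinds of steps may alternate any number of times.

\begin{lemma}\label{lem:key}
For any encoders, $Z_{n+1}\ge Z_n/T$ for all $n$. Moreover, for any stopping time $\tau$ of $\{\sigma(Y^n)\}$ with finite mean,
\begin{align}
S_1+S_2&=\ln(M-1)-\bbE(\ln Z_\tau),\label{eq:total}\\
S_1&\le\ln(M-1)+\ln(eTN).\label{eq:key}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{lemma}\label{lem:greedy}
Every distribution $\pi$ on $\calW$ with positive entries satisfies
\begin{equation}
\max_fJ(\pi,f)\ge\max\Big\{C,\;B\max_m\pi(m)\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:greedy}.
\end{IEEEproof}

\begin{proposition}[Achievability of Theorem~\ref{thm:main}]\label{prop:ach}
For all $M\ge2$ and $N\ge2$ there is an $(M,N)$-VLF code with
\begin{equation}\label{eq:ach}
-\ln\Pe\ge B(N-1)-\frac BC\ln(eTNM).
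\end{equation}
Consequently, $E^*\ge B/C$ under the conditions of Theorem~\ref{thm:main}.
\end{proposition}

\begin{remark}\label{rem:ach}
The following ingredients are borrowed.
\begin{itemize}
\item The code below is the MaxEJS code of~\cite{NJW}. Identity~\eqref{eq:total} is the summed form of~\cite[Lemma~2]{NJW}, and Lemma~\ref{lem:greedy} is essentially~\cite[Proposition~2]{NJW}. The use of $\ln Z_n$ and the two input assignments in Appendix~\ref{app:greedy} go back to Burnashev~\cite{Burnashev}.
\item Potentials that combine linear and exponential functions of the log-odds appear in the achievability analyses of~\cite{NJW,Yang,TT}, and the function $\varphi$ in Appendix~\ref{app:key} is of this kind. What we add is the observation that convexity in $Z_n$ gives~\eqref{eq:key} at once and for every encoder, which makes it available for the converse as well.
\end{itemize}
\end{remark}

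\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
Let $L=\ln(eTNM)$ and define $\eps>0$ by
\begin{equation}\label{eq:eps}
\frac LC+\frac{\ln(1/\eps)}{B}=N-1.
\end{equation}
Then~\eqref{eq:ach} says that $\Pe\le\eps$, so we may assume $\eps<1$.

\emph{1) Encoding:} Given $Y^n$, let $f_{n+1}(\cdot,Y^n)$ be a map that maximizes $J(\pi_n,\cdot)$, with ties broken in a fixed order.

\emph{2) Decoding:} Stop at $\tau=\inf\{n:\max_m\pi_n(m)\ge1-\eps\}$ and output a most likely message. If $\tau$ is almost surely finite, then $\Pe\le\eps$. It therefore suffices to show that $\bbE(\tau)\le N$.

\emph{3) Expected Length:} Fix an integer $k\ge0$, and form~\eqref{eq:N} and~\eqref{eq:S} with the bounded stopping time $\tau\wedge k$. For $n<\tau$ we have $Z_n\ge1-\pi_n(W)>\eps$, and hence $Z_{n+1}\ge\eps/T$. Since also $Z_0=M-1\ge1$, it follows that $Z_{\tau\wedge k}\ge\eps/T$. Lemma~\ref{lem:key} now gives
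\begin{equation}
S_1\le L,\qquad S_1+S_2\le\ln\frac{MT}{\eps}\le L+\ln\frac1\eps.
\end{equation}
Lemma~\ref{lem:greedy} gives $S_1\ge CN_1$ and $S_2\ge(1-1/N)BN_2$. Using $C\le B$ and~\eqref{eq:eps}, we obtain
\begin{equation}
\Big(1-\frac1N\Big)\bbE(\tau\wedge k)\le\frac{S_1}{C}+\frac{S_2}{B}
=\Big(\frac1C-\frac1B\Big)S_1+\frac{S_1+S_2}{B}
\le\frac LC+\frac{\ln(1/\eps)}{B}=N-1.
\end{equation}
Thus $\bbE(\tau\wedge k)\le N$. Letting $k\to\infty$ gives $\bbE(\tau)\le N$, which proves~\eqref{eq:ach}.

\emph{4) Moderate Deviations Analysis:} Take $M_N=\lceil\exp(N(C-\rho_N))\rceil$. For large $N$ we have $M_N\ge2$ and $\ln M_N\le N(C-\rho_N)+\ln2$, so~\eqref{eq:ach} yields
\begin{equation}
-\ln\Pe(N)\ge\frac BCN\rho_N-O(\ln N).
\end{equation}
Since $N\rho_N/\ln N\to\infty$, we conclude that $\Pe(N)\to0$ and that $B/C$ is achievable.
\end{IEEEproof}

\section{Converse Proof}\label{sec:conv}
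Fix an arbitrary $(M,N)$-VLF code, form~\eqref{eq:N} and~\eqref{eq:S} with its stopping time $\tau$, and write $H=H(W|Y^\tau)$. Besides Lemma~\ref{lem:key}, we need two elementary estimates. The first says that confirmation steps carry almost no mutual information. The second says that a reliable code ends with small odds.

\begin{lemma}\label{lem:conv}
Every $(M,N)$-VLF code has $\Pe>0$ and satisfies
\begin{align}
\ln M-H&\le CN_1+B,\label{eq:info}\\
-\bbE(\ln Z_\tau)&\ge-\ln(2\Pe)-H.\label{eq:end}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{proposition}[Converse of Theorem~\ref{thm:main}]\label{prop:conv}
There is a constant $K>0$, depending only on the channel, such that every $(M,N)$-VLF code with $M\ge2$, $N\ge2$ and $\Pe\le1/N$ satisfies
\begin{equation}\label{eq:conv}
-\ln\Pe\le B\Big(N-\frac{\ln M}{C}\Big)+\ln N+K.
\end{equation}
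Consequently, $E^*\le B/C$ under the conditions of Theorem~\ref{thm:main}.
\end{proposition}

\begin{remark}\label{rem:conv}
Berlin \emph{et al.}~\cite{Berlin} use a threshold on the largest posterior to separate the roles of $C$ and $B$, cutting the transmission at its first crossing. Yavas~\cite{Yavas} uses the EJS divergence together with the mutual information in a converse, and also sorts individual channel uses by the largest posterior. We use both ideas. The converse of~\cite{Yavas} is finer than~\eqref{eq:conv}, since it identifies the coefficient of $\ln N$, but Theorem~\ref{thm:main} does not require that precision.
\end{remark}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:conv}]
Fano's inequality, the assumption $\Pe\le1/N$, and~\eqref{eq:info} give $H\le\ln2+(H+CN+B)/N$. Since $N\ge2$, this implies
\begin{equation}\label{eq:H}
H\le2\ln2+2C+B.
\end{equation}
Next, $S_2\le BN_2$ because $J_n\le B$. Subtracting~\eqref{eq:key} from~\eqref{eq:total} and then applying~\eqref{eq:end}, we find
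\begin{equation}\label{eq:N2low}
BN_2\ge S_2\ge-\bbE(\ln Z_\tau)-\ln(eTN)\ge-\ln\Pe-H-\ln(2eTN).
\end{equation}
On the other hand,~\eqref{eq:info} gives
\begin{equation}\label{eq:N2up}
N_2\le N-N_1\le N-\frac{\ln M-H-B}{C}.
\end{equation}
Inequalities~\eqref{eq:H}--\eqref{eq:N2up} prove~\eqref{eq:conv}.

Now consider any family of $(M_N,N)$-VLF codes with $\ln M_N\ge N(C-\rho_N)$. For large $N$ we have $M_N\ge2$, and
\begin{equation}
-\ln\Pe(N)\le\frac BCN\rho_N+\ln N+K.
\end{equation}
Indeed, this follows from~\eqref{eq:conv} if $\Pe(N)\le1/N$, and otherwise the left side is less than $\ln N$. Dividing by $N\rho_N$ and letting $N\to\infty$ gives $E^*\le B/C$.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Let $\{U_n\}$ be any random sequence with constant $U_0$ and uniformly bounded increments. Since $\bbE(\tau)<\infty$ and $\{n<\tau\}\in\sigma(Y^n)$, Fubini's theorem applied to $U_\tau-U_0=\sum_{n\ge0}(U_{n+1}-U_n)\bone\{n<\tau\}$ shows that $U_\tau$ is integrable and
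\begin{equation}\label{eq:sum}
\bbE(U_\tau)-U_0=\bbE\sum_{n<\tau}\bbE[U_{n+1}-U_n\,|\,Y^n].
\end{equation}

Write $f=f_{n+1}(\cdot,Y^n)$, and let $Q_m$ be as in~\eqref{eq:ejs} with $\pi=\pi_n$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\frac{Z_{n+1}}{Z_n}=\frac{Q_W(Y_{n+1})}{P_{f(W)}(Y_{n+1})}\in\Big[\frac1T,\,T\Big],
\end{equation}
which proves the first claim. Given $(W,Y^n)$, the output $Y_{n+1}$ has distribution $P_{f(W)}$. Hence
\begin{equation}\label{eq:drift}
\bbE[Z_{n+1}\,|\,W,Y^n]=Z_n\qquad\text{and}\qquad\bbE[\ln Z_n-\ln Z_{n+1}\,|\,Y^n]=J_n.
\end{equation}
As $Z_0=M-1$, taking $U_n=-\ln Z_n$ in~\eqref{eq:sum} gives~\eqref{eq:total}.

For~\eqref{eq:key}, put $a=1/(TN)$ and replace $-\ln z$ to the left of $a$ by its tangent at $a$:
\begin{equation}
\varphi(z)=\begin{cases}-\ln z,&z\ge a,\\ -\ln a+1-z/a,&0<z<a.\end{cases}
\end{equation}
This function is convex and is at most $1-\ln a=\ln(eTN)$. We claim that
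\begin{equation}\label{eq:phi}
\bbE[\varphi(Z_{n+1})-\varphi(Z_n)\,|\,Y^n]\ge J_n\bone\{\calA_n\}.
\end{equation}
The left side is always non-negative, by Jensen's inequality given $(W,Y^n)$ and the first identity in~\eqref{eq:drift}. On $\calA_n$ we have $Z_n\ge1-\pi_n(W)>1/N$, so both $Z_n$ and $Z_{n+1}$ are at least $a$ by~\eqref{eq:bayes}. There the left side equals $J_n$, by the second identity in~\eqref{eq:drift}. This proves~\eqref{eq:phi}.

Since $|z\varphi'(z)|\le1$, the increments of $U_n=\varphi(Z_n)$ are at most $\ln T$ in absolute value. By~\eqref{eq:sum} and~\eqref{eq:phi},
\begin{equation}
S_1\le\bbE[\varphi(Z_\tau)]-\varphi(M-1)\le\ln(eTN)+\ln(M-1),
\end{equation}
which is~\eqref{eq:key}.

\section{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}
Draw $f(1),\ldots,f(M)$ independently from a capacity-achieving input distribution, and let $P_Y^*$ be the induced output distribution. Then $Q_m$ is independent of $f(m)$ and has mean $P_Y^*$. By convexity, $\bbE[D(P_{f(m)}\|Q_m)]\ge\bbE[D(P_{f(m)}\|P_Y^*)]=C$ for each $m$. Hence $J(\pi,f)\ge C$ for some $f$.

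Next, choose $x,x'$ with $D(P_x\|P_{x'})=B$. Let $f$ send a most likely message $j$ to $x$ and all other messages to $x'$. Then $Q_j=P_{x'}$, so the term $m=j$ of~\eqref{eq:ejs} equals $\pi(j)B$. The other terms are non-negative.

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
If the code stops at the string $y^n$, then the events $\{Y^\tau=y^n\}$ and $\{Y^n=y^n\}$ coincide. Thus $\pi_\tau$ is the conditional distribution of $W$ given $Y^\tau$, and $\bbE[\ln\pi_\tau(W)]=-H$.

Let $U_n=\ln\pi_n(W)$, $f=f_{n+1}(\cdot,Y^n)$ and $\bar P=\sum_m\pi_n(m)P_{f(m)}$. By Bayes' rule, $U_{n+1}-U_n=\ln\big(P_{f(W)}(Y_{n+1})/\bar P(Y_{n+1})\big)$. This is at most $\ln T$ in absolute value, and its conditional mean given $Y^n$ is
\begin{equation}
I_n=\sum_m\pi_n(m)D(P_{f(m)}\|\bar P).
\end{equation}
This is the mutual information of the channel for some input distribution, so $I_n\le C$. On $\calA_n^{\mathrm c}$, some message $j$ has $\pi_n(j)\ge1-1/N$, and~\eqref{eq:center} with $Q=P_{f(j)}$ gives $I_n\le(1-\pi_n(j))B\le B/N$. By~\eqref{eq:sum},
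\begin{equation}
\ln M-H=\bbE\sum_{n<\tau}I_n\le CN_1+\frac BNN_2\le CN_1+B,
\end{equation}
which is~\eqref{eq:info}.

Finally, $0<1-\pi_\tau(W)\le\bone\{\hat W\ne W\}+\big(1-\pi_\tau(\hat W)\big)$, and each of the two terms on the right has mean $\Pe$. So $\Pe>0$, and Jensen's inequality gives $\bbE[\ln(1-\pi_\tau(W))]\le\ln(2\Pe)$. Since $-\ln Z_\tau=\ln\pi_\tau(W)-\ln(1-\pi_\tau(W))$, inequality~\eqref{eq:end} follows.

\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{TT} L.~V. Truong and V.~Y.~F. Tan, ``Moderate deviation asymptotics for variable-length codes with feedback,'' arXiv:1707.04850, 2017.

\bibitem{Burnashev} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, pp.~250--265, 1976.

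\bibitem{YI} H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, pp.~729--733, 1979.

\bibitem{Berlin} P.~Berlin, B.~Nakibo\u{g}lu, B.~Rimoldi, and E.~Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3074--3080, 2009.

\bibitem{NJW} M.~Naghshvar, T.~Javidi, and M.~Wigger, ``Extrinsic Jensen--Shannon divergence: Applications to variable-length coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~2148--2164, 2015; arXiv:1307.0067.

\bibitem{BZ} M.~V. Burnashev and K.~Sh. Zigangirov, ``On one problem of observation control,'' \emph{Probl. Peredachi Inf.}, vol.~11, no.~3, pp.~44--52, 1975.

\bibitem{Yang} H.~Yang, M.~Pan, A.~Antonini, and R.~D. Wesel, ``Sequential transmission over binary asymmetric channels with feedback,'' arXiv:2111.15042, 2021.

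\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``Moderate deviations in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4417--4426, 2014.

\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Channel dispersion and moderate deviations limits for memoryless channels,'' in \emph{Proc. 48th Allerton Conf.}, 2010.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~4903--4925, 2011.

\bibitem{YT} R.~C. Yavas and V.~Y.~F. Tan, ``Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities,'' arXiv:2401.16726, 2024.

\bibitem{Yavas} R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
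\end{thebibliography}

\end{document}
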